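# Third-Order Asymptotics of the Partially Smoothed Conditional Min-Entropy for Mixed States, with an Application to State Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelhadi and Renes expanded the partially smoothed conditional min-entropy of $n$ copies of a pure state, with remainder $O(\log n)$ [arXiv:1905.08268]. We obtain an expansion with remainder $O(1)$ for every finite-dimensional state $\rho_{AR}$ of nonzero conditional variance, at any fixed smoothing parameter in purified distance. The second-order coefficient is the quantile of an explicit fidelity in a system of finitely many bosonic modes. The third-order term of the entropy is zero if $\rho_{AR}$ commutes with $\mathbb 1_A\otimes\rho_R$, and $\frac12\log n$ otherwise. For the same states we determine the net entanglement cost of quantum state merging up to $O(1)$, in the usual model where borrowed entanglement and forward classical communication are unrestricted.

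## 1 Introduction

Smooth entropies [3] describe the resources consumed by a single run of an information-processing task, and their expansions for i.i.d. states describe how quickly the asymptotic rates are approached. In many tasks one system, the reference $R$, is out of reach of the protocol. Anshu *et al.* [2] built this into the smoothing by requiring the nearby state $\sigma_{AR}$ to satisfy $\sigma_R\le\rho_R$. Their *partially smoothed* conditional min-entropy $H_{\min}^{\varepsilon,P}(A|\dot R)$ bounds the entanglement cost of state merging from both sides.

Without the marginal constraint, the second-order term is a Gaussian quantile, as shown by Tomamichel and Hayashi [4]. Abdelhadi and Renes [1] found that the constraint changes this term. For pure $\rho_{AR}$ they proved
$$-H_{\min}^{\varepsilon,P}(A|\dot R)_{\rho^{\otimes n}}=nH(A)_\rho+\sqrt{nV(A)_\rho}\,\Phi^{-1}\big(\sqrt{1-\varepsilon^2}\big)+O(\log n),\tag{1}$$
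and they showed that this form of the second-order term fails for some mixed states. For qubits they also noted a lower bound with third-order term $-\frac12\log n$.

The closest later results concern pure or classical states. Farber and Gour [5] identify the cost of compression assisted by classical communication with the quadratic program of [1]. For nonlattice log-spectra they compare it with unassisted compression to constant order, and we claim no novelty for pure states. Berta, Cheng, and Tomamichel [6] show that classical privacy amplification with a fixed marginal has a second-order term given by a Gaussian mixture, with remainder $o(\sqrt n)$. The strong converse exponent of the partially smoothed entropy was found in [7] for classical and pure states, and in [8] for all states.

For quantum hypothesis testing, the third-order term is now known to be $\frac12\log n$, as it is classically [9, 10]. Here we find that the third-order term of the partially smoothed entropy depends on commutativity.

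**Outline & Contributions.** Throughout, $\rho_{AR}$ is finite-dimensional, $V(A|R)_\rho>0$, and $\varepsilon\in(0,1)$ is fixed.

- Section 3 reduces the smoothing problem to one fidelity between two operators on $R^n$, with error $O(n^{-1/2})$. The logarithmic term arises in this step.
- Section 4 contains the main result,
$$-H_{\min}^{\varepsilon,P}(A|\dot R)_{\rho^{\otimes n}}=-nH(A|R)_\rho+\sqrt n\,G^{-1}\big(\sqrt{1-\varepsilon^2}\big)-\tfrac\chi2\log n+O(1).\tag{2}$$
Here $G$ is the function of Definition 2, which is built from one copy of $\rho_{AR}$. The number $\chi$ is $0$ if $[\rho_{AR},\mathbb 1_A\otimes\rho_R]=0$ and $1$ otherwise. No assumption is made on ranks, degeneracies, or lattice structure of the spectra.
- Section 5 shows that the optimal net entanglement cost of state merging has the same expansion, again up to $O(1)$.

Several tools are borrowed. The approximation of Schur–Weyl blocks by a Fock space is the idea behind the local asymptotic normality of Kahn and Guţă [11], although we prove the quantitative form that we need. Anti-concentration is used as in the classical analysis of [13]. The repair of a marginal by a geometric mean follows the refinement of the Datta–Renner lemma by Regula, Lami, and Datta [14]. Merging by a random measurement goes back to [15].

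## 2 Mathematical setup

Logarithms are natural, and identity factors are suppressed. We write $\{X\in I\}$ for a spectral projector and $X^{(n)}=\sum_{k=1}^nX_k$ for the sum of $X$ over $n$ copies. Functions of $\rho_{AR}$ are taken on its support. We restrict $R$ to the support of $\rho_R$, which changes none of the quantities below. The distribution function of $\mathcal N(0,v)$ is $\Phi_v$, with $\Phi=\Phi_1$ and $\Phi_0=\mathbf 1_{[0,\infty)}$. Put
$$D=-H(A|R)_\rho,\qquad V=V(A|R)_\rho=\operatorname{Tr}\rho_{AR}(\log\rho_{AR}-\log\rho_R-D)^2 .$$

For positive trace-class operators let $F(a,b)=\|\sqrt a\sqrt b\|_1$. Besides Uhlmann's theorem we use two standard facts. First [16],
$$F(a,b)=\inf\sum_y\sqrt{a_yb_y},\qquad a_y=\operatorname{Tr}X_ya,\quad b_y=\operatorname{Tr}X_yb,\tag{3}$$
where the infimum is over finite POVMs $(X_y)$. Second, for positive definite matrices, the geometric mean $S=a\#b^{-1}$ is the positive solution of $SbS=a$. It is decreasing in $b$ and satisfies $\operatorname{Tr}Sb=F(a,b)$.

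**Definition 1** (Partially smoothed conditional min-entropy [2]).
$$H_{\min}^{\varepsilon,P}(A|\dot R)_\rho=-\log\inf\big\{\lambda:\ 0\le\sigma_{AR}\le\lambda\mathbb 1_A\otimes\rho_R,\ \sigma_R\le\rho_R,\ F(\rho_{AR},\sigma_{AR})\ge\sqrt{1-\varepsilon^2}\big\}.$$

**Definition 2** (Fidelity profile). The operators
$$E_b=\rho_R^{-1/2}\operatorname{Tr}_A\big[\rho_{AR}\{\log\rho_{AR}=b\}\big]\rho_R^{-1/2}$$
form a POVM on $R$. Set
$$Y_k=\sum_bb^kE_b,\qquad Y=Y_1-\log\rho_R-D,\qquad v=\operatorname{Tr}\rho_R(Y_2-Y_1^2).$$
Write $\rho_R=\sum_ip_i|i\rangle\langle i|$ with $p_1\ge\dots\ge p_d$, choosing the basis so that the compression of $Y$ to each eigenspace of $\rho_R$ is diagonal. Let $Y_c$ be the diagonal part of $Y$, and $V_c=\operatorname{Tr}\rho_RY_c^2$.

To each pair $\alpha=(i,j)$ with $p_i>p_j$ attach a bosonic mode $a_\alpha$ and the numbers $q_\alpha=p_j/p_i$ and $\beta_\alpha=\sqrt{p_i-p_j}\,Y_{ji}$. Let $\mathcal F$ be the Fock space of these modes ($\mathbb C$ if there are none), with number basis $|m\rangle$. Writing $q^m=\prod_\alpha q_\alpha^{m_\alpha}$, define a thermal state and a quadrature by
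$$\tau\propto\sum_mq^m|m\rangle\langle m|,\qquad Y_q=\sum_\alpha(\beta_\alpha a_\alpha^*+\bar\beta_\alpha a_\alpha).$$
The profile is
$$G(s)=\int g(s-y)\,d\Phi_{V_c}(y),\qquad\text{where}\quad g(s)=\big\|\Phi_v(s-Y_q)^{1/2}\,\tau\big\|_1 .\tag{4}$$
We call $\rho_{AR}$ *sharp* if $v=0$ and $\beta=0$, and *diffuse* otherwise.

Note that $Y_2-Y_1^2=\sum_b(b-Y_1)E_b(b-Y_1)\ge0$. Direct expansion gives $\operatorname{Tr}\rho_RY=0$ and
$$V=v+\operatorname{Tr}\rho_RY^2=v+V_c+\operatorname{Tr}\tau Y_q^2 .$$

**Lemma 1.** *The function $g$ is nondecreasing, and it is Lipschitz for diffuse states. For sharp states $G=\Phi_V$. In both cases $G$ is continuous, $\Phi_V\le G\le\sqrt{\Phi_V}$, and*
$$G(s')-G(s)\ge\tfrac12\big(\Phi_V(s')-\Phi_V(s)\big)\qquad(s\le s').\tag{5}$$
*In particular, $G$ is a bijection from $\mathbb R$ to $(0,1)$.*

*Proof.* We have $g(s)=F(\tau,b)$ for $b=\tau^{1/2}\Phi_v(s-Y_q)\tau^{1/2}$. This operator increases with $s$ and has trace $\Phi_{V-V_c}(s)$. For $0\le b\le b'\le\tau$, formula (3) gives
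$$\operatorname{Tr}b\le F(\tau,b)\le\sqrt{\operatorname{Tr}b},\qquad F(\tau,b')-F(\tau,b)\ge\tfrac12\operatorname{Tr}(b'-b).$$
Averaging over $y$ in (4), with Jensen's inequality for the square root, proves the inequalities.

In the sharp case $g=\Phi_0$. If $v>0$, then $\sqrt{\Phi_v}$ is Lipschitz, and so is $g$. If $\beta\ne0$, a shift of $s$ by $x$ amounts to conjugating $\tau$ by a displacement operator, which changes $\tau$ by $O(|x|)$ in trace norm. ∎

From now on $n$ is large, and
$$h=n^{-1/2},\qquad\rho_n=\rho_{AR}^{\otimes n},\qquad r=\rho_R^{\otimes n}.$$
We consider integers $\gamma=nD+s\sqrt n$ with $s$ in a fixed bounded interval. Constants $c,C>0$ may depend on $\rho_{AR}$, on this interval, and on auxiliary exponents, but not on $n$ or on summation indices. The symbol $\tilde O$ hides powers of $\log n$. *Negligible* means $O(n^{-k})$ for every $k$.

We also need some representation theory. Let $\Sigma_\mu$ be the Schur–Weyl projector on $R^n$ for the Young diagram $\mu$. The largest eigenvalue of $r$ on its range is $p^\mu=\prod_ip_i^{\mu_i}$, attained on the highest weight vectors. Define
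$$\bar r=\sum_\mu p^\mu\Sigma_\mu,\qquad N=\log\bar r-\log r\ge0,\qquad\mathcal W=\ker N .$$
The operator $\bar r$ commutes with every permutation-invariant operator on $R^n$.

The space $\mathcal W$ contains all highest weight vectors, and it is invariant under $X^{(n)}$ whenever $[X,\rho_R]=0$. It is annihilated by $(|i\rangle\langle j|)^{(n)}$ when $p_i>p_j$, since that operator preserves $\bar r$ and raises the eigenvalue of $r$. Put $Z(z)=\sum_{\alpha=(i,j)}z_\alpha(p_i-p_j)^{-1/2}|j\rangle\langle i|$, and define a linear map $J$ by
$$\big(e^{hZ(z)}\big)^{\otimes n}w=\sum_m\frac{z^m}{\sqrt{m!}}\,J(|m\rangle\otimes w),\qquad w\in\mathcal W.\tag{6}$$
By the Poincaré–Birkhoff–Witt theorem, $J$ maps onto $R^n$. For real diagonal $X$, set $x_m=\sum_{\alpha=(i,j)}m_\alpha(X_{jj}-X_{ii})$. Then $J$ intertwines the following operators on $R^n$ and on $|m\rangle\otimes\mathcal W$:
$$X^{(n)}\leftrightarrow X^{(n)}+x_m,\qquad r\leftrightarrow q^mr,\qquad N\leftrightarrow-\log q^m.\tag{7}$$

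**Lemma 2.** *For real diagonal $X$, an interval $I$, and $u\ge0$,*
$$\operatorname{Tr}r\{N\ge u\}\{X^{(n)}-N\in I\}\le Ce^{-u/2}\sup_y\operatorname{Tr}r\{X^{(n)}\in I+y\}.$$
*In particular, $\operatorname{Tr}r\{N\ge u\}\le Ce^{-u/2}$.*

*Proof.* Since $J$ is onto, each joint eigenspace of the operators (7) on $R^n$ has dimension at most that of its counterpart in the domain of $J$. The left side is therefore at most the supremum times $\sum_{m:\,q^m\le e^{-u}}q^m\le e^{-u/2}\sum_mq^{m/2}$. ∎

## 3 Reduction to a fidelity on the reference

We regard a matrix $\xi$ on $A^nR^n$ as a vector on $A^nR^nB^n$, where $B$ is a copy of $AR$. Thus $\langle\phi,\xi\rangle=\operatorname{Tr}\phi^*\xi$ and $\xi_R=\operatorname{Tr}_A\xi\xi^*$. Let $\psi=\rho_n^{1/2}$.

Call $\xi$ *$\lambda$-feasible* if $\|r^{-1/2}\xi\|_\infty^2\le\lambda$ and $\xi_R\le r$. Let $f(\lambda)$ be the maximum of $\operatorname{Re}\langle\psi,\xi\rangle$ over such $\xi$. By Uhlmann's theorem,
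$$-H_{\min}^{\varepsilon,P}(A|\dot R)_{\rho^{\otimes n}}=\log\inf\big\{\lambda:f(\lambda)\ge\sqrt{1-\varepsilon^2}\big\}.\tag{8}$$

Let $P_j$, $Q_j$, and $\bar Q_j$ be the spectral projectors of $\log\rho_n$, $\log r$, and $\log\bar r$ for the interval $[j,j+1)$, $j\in\mathbb Z$. We cut $\psi$ into slices,
$$\psi_\ell=\sum_j\bar Q_{j-\ell}\,\psi P_j,\qquad\omega_\ell=(\psi_\ell)_R,\qquad\omega=\sum_{\ell\le\gamma}\omega_\ell .$$
The reason for using $\bar r$ is the following orthogonality. If $\Theta$ is permutation invariant and commutes with all $P_j$, then
$$\operatorname{Tr}_A[\psi_\ell\Theta\psi_{\ell'}^*]=\sum_j\bar Q_{j-\ell}\operatorname{Tr}_A[\psi P_j\Theta\psi]\,\bar Q_{j-\ell'}=0\qquad(\ell\ne\ell'),\tag{9}$$
because the middle factor commutes with $\bar r$. In particular $\sum_\ell\omega_\ell=r$, and $\omega$ is the marginal of $\sum_{\ell\le\gamma}\psi_\ell$.

Our aim is to compare $f$ with $F(\omega,r)$. This requires estimates on the overlaps of $P_j$ with $Q_{j'}$, and estimates on single slices.

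Two auxiliary random variables appear. The first, $L_n$, takes the value $b-x$ with weight $\operatorname{Tr}\rho_n\{\log\rho_n=b\}\{\log r=x\}$. This is the Nussbaum–Szkoła log-likelihood ratio [12], a sum of $n$ bounded i.i.d. variables with mean $D$ and variance $V$.

The second, $\zeta$, has an even, strictly positive Schwartz density $\kappa$ whose characteristic function $\hat\kappa$ is supported in $[-t_0,t_0]$. Such a density is obtained by convolving the square of an even, real, band-limited Schwartz function with a Gaussian. We take $t_0$ sufficiently small, depending only on $\rho_{AR}$.

**Lemma 3.** *Uniformly in $k\in\mathbb Z$,*
$$\sum_je^j\|Q_{j-k}P_j\|_1\le Ch^{1-\chi/2},\qquad\sum_je^j\|Q_{j-k}P_j\|_4^4\le Ch^{1+\chi}.$$

*Proof.* By the Berry–Esseen theorem,
$$\sum_je^j\|Q_{j-k}P_j\|_2^2\le\Pr[|L_n-k|<1]\le Ch .$$
If $\chi=0$, each $Q_{j-k}P_j$ is a projector and both claims follow. Let $\chi=1$. The first claim follows by Cauchy–Schwarz from $\|Q_{j-k}P_j\|_1\le\|Q_{j-k}P_j\|_2\|P_j\|_2$ and $\sum_je^j\operatorname{Tr}P_j\le1$.

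For the second claim, note that for $x\in[j,j+1]$,
$$e^{j/2}P_j\le C\rho_n^{1/2}\kappa(\log\rho_n-x),\qquad Q_{j-k}\le C\kappa(\log r-x+k).$$
The quantity $\operatorname{Tr}(ab)^2$ is increasing in each of $a,b\ge0$. Hence the sum is at most
$$C\int\operatorname{Tr}\big(\rho_n^{1/2}\kappa(\log\rho_n-x)\,\kappa(\log r-x+k)\big)^2dx\le C\int_{[-t_0,t_0]^3}|\varphi(y,t,t')|^n\,dy\,dt\,dt',\tag{10}$$
where we have inserted the Fourier representation of the four factors $\kappa$ and set
$$\varphi(y,t,t')=\operatorname{Tr}\big[\rho_R^{\mathrm it'}\rho_{AR}^{1/2+\mathrm iy}\cdot\rho_R^{\mathrm it}\rho_{AR}^{1/2-\mathrm i(y+t+t')}\big].$$

This is an inner product of two Hilbert–Schmidt unit vectors. So $1-|\varphi|^2$ is nonnegative, and it vanishes with its gradient on the line $t=t'=0$. At $y=0$ its quadratic part is
$$\|t\Delta+t'\Delta^*\|_2^2,\qquad\Delta=(\log\rho_{AR}-\log\rho_R-D)\rho_{AR}^{1/2}.$$
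This form is positive definite unless $\Delta=\pm\Delta^*$. If $\Delta=\Delta^*$, then $\log\rho_R$ commutes with $\rho_{AR}^{1/2}$, contradicting $\chi=1$. If $\Delta=-\Delta^*$, taking matrix elements in an eigenbasis of $\rho_{AR}$ gives $\Delta=0$, contradicting $V>0$.

By continuity of the Hessian, $|\varphi|\le e^{-c(t^2+t'^2)}$ on the cube when $t_0$ is small. Thus (10) is $O(1/n)$. ∎

For the distribution function $\Psi$ of a measure, write $\hat\Psi(t)=\int e^{\mathrm itx}d\Psi(x)$. The next lemma says that if $\hat\Psi$ decays like a Gaussian, then smallness of $\Psi$ on a half-line persists beyond it.

**Lemma 4.** *Let $\Psi$ be the distribution function of a complex measure, with $|\Psi|\le C_0$ and $|\hat\Psi(t)|\le C_0e^{-t^2/C_0}$. Suppose $|\Psi|\le\eta$ on $(-\infty,x_0]$, where $\eta>0$. For each $\delta\in(0,1)$ there are $c,C$, depending only on $C_0$ and $\delta$, such that*
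$$|\Psi^{(k)}(x)|\le C\eta^{1-\delta}\qquad\text{for }0\le k\le3\text{ and }x\le x_0+2+c\sqrt{\log_+(1/\eta)}.$$

*Proof.* By Fourier inversion, $\Psi$ is entire and $|\Psi(z)|\le Ce^{C(\operatorname{Im}z)^2}$. With Cauchy's estimates, this settles the claim when $\eta$ is bounded below.

For small $\eta$, put $L=\sqrt{\log(1/\eta)}$. Take the disc of radius $L$ about any $x_1\le x_0$, slit along $[x_1-L,x_1]$. We have $|\Psi|\le\eta$ on the slit and $|\Psi|\le C\eta^{-C}$ on the circle. The two-constants theorem [18] gives
$$|\Psi(z)|\le\eta^{1-w(z)}(C\eta^{-C})^{w(z)},$$
where $w(z)$ is the harmonic measure of the circle. It depends only on $(z-x_1)/L$ and tends to zero at the tip of the slit. Hence $|\Psi(z)|\le C\eta^{1-\delta}$ for $|z-x_1|\le2cL$, with $c=c(C_0,\delta)$. Once $cL\ge3$, Cauchy's estimates on unit discs finish the proof. ∎

To apply this to the slices, define a positive operator-valued measure on $\mathbb R$ and its smoothed distribution function:
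$$\mathsf m=\sum_{b,x}\delta_{b-x}\,\{\log\bar r=x\}\operatorname{Tr}_A[\rho_n\{\log\rho_n=b\}],\qquad\Omega_n(x)=\int\Pr[y+\zeta\le nD+x\sqrt n]\,\mathsf m(dy).$$
The terms of $\mathsf m$ with $\lfloor b\rfloor-\lfloor x\rfloor=\ell$ have total mass $\omega_\ell$ and are located in $(\ell-1,\ell+1)$. With $E(t)=\sum_be^{\mathrm itb}E_b$,
$$\hat\Omega_n(t)=\hat\kappa(ht)\,r^{1/2}W_n(t)\,r^{1/2},\qquad W_n(t)=e^{-\mathrm ithnD}\,\bar r^{-\mathrm ith}E(ht)^{\otimes n}.\tag{11}$$

**Lemma 5.** *If $\rho_{AR}$ is diffuse, there is $\theta\in(0,1)$ with the following property. Fix $\delta\in(0,1)$ and $k\ge1$. For every $0\le X\le\mathbb 1$ on $R^n$, with $\eta=\operatorname{Tr}X\omega+n^{-k}$:*

*(a) $\operatorname{Tr}Xr\le C\eta^\theta$;*

*(b) $\operatorname{Tr}X\omega_\ell\le Ch\eta^{1-\delta}$ for $\ell\le\gamma+\sqrt n$;*

*(c) $|\operatorname{Tr}X(\omega-\Omega_n(s))|\le Ch\eta^{1-\delta}$.*

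*For both sharp and diffuse states,*
$$\operatorname{Tr}\omega_\ell\{N\ge u\}\le Che^{-u/4}\qquad(\ell\le\gamma,\ u\ge0).\tag{12}$$

*Proof.* Let $\rho_{AR}$ be diffuse. By Hölder's inequality and a Taylor expansion,
$$\|\rho_R^{1/2}E(t)\rho_R^{1/2}\|_1^2\le\|\rho_R^{1/4}E(t)\rho_R^{1/4}\|_2^2=1-t^2\Big(v+\tfrac12\big\|[\rho_R^{1/2},Y]\big\|_2^2\Big)+O(|t|^3).$$
The bracket is positive. Since $\hat\kappa$ is supported in $[-t_0,t_0]$, equation (11) gives $\|\hat\Omega_n(t)\|_1\le e^{-ct^2}$ for all $t$. For $x\le s-1$ we have $\Omega_n(x)\le\omega+\Pr[\zeta\le-\sqrt n]\,r$, and this probability is negligible. So Lemma 4 applies to $\Psi(x)=\operatorname{Tr}X\Omega_n(x)$, with $x_0=s-1$ and the bound $\eta$.

For (a), take $\delta=\frac12$ and $x=s+1+c\sqrt{\log_+(1/\eta)}$. Since $\bar r\ge r$, we have $\operatorname{Tr}\mathsf m((y,\infty))\le\Pr[L_n>y]$. Therefore
$$\operatorname{Tr}Xr\le\Psi(x)+\Pr[L_n>nD+(x-1)\sqrt n]+\Pr[\zeta>\sqrt n].$$
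By Lemma 4 and Hoeffding's inequality, this is at most $C\eta^\theta$.

For (b), put $x=h(\ell-nD)\le s+1$ and use $h\Omega_n'(x)\ge(\min_{[-1,1]}\kappa)\,\omega_\ell$.

For (c), the difference is at most $\sum_\ell\Pr[|\zeta|\ge|\ell-\gamma|-1]\operatorname{Tr}X\omega_\ell$. Apply (b) to the terms with $\ell\le\gamma+\sqrt n$. The others have negligible sum.

Next consider (12) for diffuse states. If $u\le4\log n$, it follows from Lemma 2 and (b) with $k=2$ and $\delta=\frac12$. For larger $u$ it follows from Lemma 2 and $\omega_\ell\le r$.

Finally let $\rho_{AR}$ be sharp. Then $v=0$ forces $E_bY_1=bE_b$, so the $E_b$ are the spectral projectors of $Y_1$. Moreover $Y_1$ is diagonal, because $\beta=0$. Thus
$$\omega_\ell=r\,\big\{\lfloor Y_1^{(n)}\rfloor-\lfloor\log\bar r\rfloor=\ell\big\}\le r\,\big\{|Y^{(n)}+nD-N-\ell|<1\big\}.\tag{13}$$
Under $r$, the observable $Y^{(n)}$ is an i.i.d. sum of variance $nV>0$. Lemma 2 and the Berry–Esseen theorem give (12). ∎

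We can now prove the reduction.

**Theorem 1.** *Let $V>0$ and $\lambda_\gamma=e^\gamma h^\chi$. Then*
$$f(\lambda_\gamma)\le F(\omega,r)+Ch .$$
*Conversely, there is a $C\lambda_\gamma$-feasible $\xi$ with*
$$\operatorname{Re}\langle\psi,\xi\rangle\ge F(\omega,r)-Ch,\qquad\|r^{-1/4}\xi\|_4^4\le C\lambda_\gamma h .$$

*Proof.* We begin with the upper bound. Since $\bar Q_{j-\ell}Q_{j-k}=0$ for $k<\ell$, Lemma 3 gives
$$\|r^{1/2}\psi_\ell\|_1\le C\sum_{k\ge\ell}e^{-k/2}\sum_je^j\|Q_{j-k}P_j\|_1\le Ce^{-\ell/2}h^{1-\chi/2}.$$
Let $\xi$ be $\lambda_\gamma$-feasible. By Uhlmann's theorem, its overlap with $\sum_{\ell\le\gamma}\psi_\ell$ is at most $F(\omega,r)$. By Hölder's inequality, its overlap with the remaining slices is at most $\sqrt{\lambda_\gamma}\sum_{\ell>\gamma}\|r^{1/2}\psi_\ell\|_1\le Ch$.

For the other direction, we multiply $\sum_{\ell\le\gamma}\psi_\ell$ by an operator $M$ that nearly attains $F(\omega,r)$. We then truncate each slice, with cutoffs that loosen as the depth $u=\gamma-\ell$ grows.

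*Step 1: the multiplier.* In the diffuse case let $M=r\#(\omega+h^2r)^{-1}$, so that $M\le h^{-1}$. In the sharp case let $M=\mathbb 1$, and note that (13) gives $F(\omega,r)=\operatorname{Tr}\omega$. In both cases $M$ is permutation invariant and
$$M\omega M\le r,\qquad\operatorname{Tr}M\omega\ge F(\omega,r)-h.\tag{14}$$
For integers $u\ge0$ put
$$\Pi_u=\{N\le u/4\},\qquad M_u'=M\{M\le e^{u/32}\},\qquad M_u=\Pi_uM_u'\Pi_u .$$
We claim that
$$\|(M-M_u)\psi_\ell\|_2\le C\sqrt h\,e^{-cu}\qquad(\ell\le\gamma,\ u\ge0).\tag{15}$$
For sharp states this follows from (12).

For diffuse states write $|X|_\omega=\|X\omega^{1/2}\|_2$. By (14), $\operatorname{Tr}\omega\{M>e^{u/32}\}\le e^{-u/16}$. This projector vanishes unless $h^2<e^{-u/16}$. So (14) and Lemma 5(a), with $k=1$, give
$$|M-M_u'|_\omega^2\le\operatorname{Tr}r\{M>e^{u/32}\}\le Ce^{-\theta u/16}.$$
Now decompose
$$M-M_u=(\mathbb 1-\Pi_u)M+\Pi_u(M-M_u')+\Pi_uM_u'(\mathbb 1-\Pi_u).$$
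By (14), $\omega\le r$, and Lemma 2, the first and third terms have squared seminorms at most $Ce^{-u/8}$ and $Ce^{u/16-u/8}$. Hence $|M-M_u|_\omega\le Ce^{-c_1u}$ for some $c_1>0$. This proves (15) for $u\ge u_0=\lceil c_1^{-1}\log n\rceil$.

For $u<u_0$, apply Lemma 5(b) to $X=L^{-2}(M_{u+1}-M_u)^2$, where $L=2e^{(u+1)/32}$. Choose the fixed exponent $k$ so large that $n^{-k}\le L^{-2}e^{-2c_1u}$ throughout this range. For small enough $\delta$,
$$\|(M_{u+1}-M_u)\psi_\ell\|_2^2\le ChL^{2\delta}e^{-2c_1(1-\delta)u}\le Che^{-c_1u}.$$
Summing these increments up to $u_0$ proves (15). By (12), (15), and $\|M_0\|_\infty\le1$, we also have
$$\|\psi_\ell\|_2+\|M\psi_\ell\|_2\le C\sqrt h\qquad(\ell\le\gamma).\tag{16}$$

*Step 2: a cutoff on $B^n$.* From here on, $\ell=\gamma-u$. The operator
$$T_u=e^{-\ell}\psi_\ell^*\,\Pi_u\bar r^{-1}\psi_\ell=e^{-\ell}\sum_jP_j\psi\,\Pi_u\bar Q_{j-\ell}\,\bar r^{-1}\psi P_j$$
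is permutation invariant, commutes with all $P_j$, and satisfies $0\le T_u\le e$. Set $\Theta_u=\mathbb 1$ if $\chi=0$, and $\Theta_u=\{T_u\le he^{u/4}\}$ if $\chi=1$.

Suppose $\chi=1$. Since $\Pi_u\bar Q_{j-\ell}\le\sum_{k=\ell}^{\ell+u}Q_{j-k}$,
$$(\operatorname{Tr}P_jT_u^2)^{1/4}\le C\sum_{k=\ell}^{\ell+u}\|Q_{j-k}P_j\|_4 .$$
Also $\psi_\ell^*\Pi_u\psi_\ell\le\sum_je^{j+1}P_jT_u$. Markov's inequality and Lemma 3 therefore give
$$\|\Pi_u\psi_\ell(\mathbb 1-\Theta_u)\|_2^2\le\frac{e^{-u/4}}h\sum_je^{j+1}\operatorname{Tr}P_jT_u^2\le Ch(u+1)^4e^{-u/4}.$$

For either value of $\chi$, define $\xi_u=M_u\psi_\ell\Theta_u$. The last bound, (15), and $\|M_u\|_\infty\le e^{u/32}$ imply
$$\|\xi_u-M\psi_\ell\|_2\le C\sqrt h\,e^{-cu}.\tag{17}$$
Because $\bar r$ commutes with $M_u$,
$$\|r^{-1/2}\xi_u\|_\infty\le\|e^{N/2}\Pi_u\|_\infty\,\|M_u'\|_\infty\,e^{\ell/2}\|T_u\Theta_u\|_\infty^{1/2}\le C\sqrt{\lambda_\gamma}\,e^{-7u/32}.\tag{18}$$

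*Step 3: summing and repairing the marginal.* Let $\tilde\xi=\sum_u\xi_u$. By (9),
$$\langle\psi,\tilde\xi\rangle=\sum_u\langle\psi_{\gamma-u},\xi_u\rangle,\qquad\tilde\xi_R=\sum_u(\xi_u)_R .$$
Together with (16) and (17), this gives $\langle\psi,\tilde\xi\rangle=\operatorname{Tr}M\omega+O(h)$ and $\|\tilde\xi_R-M\omega M\|_1\le Ch$. In particular $\tilde\xi_R\le r'$ for some $r'\ge r$ with $\operatorname{Tr}(r'-r)\le Ch$.

Put $S=r\#r'^{-1}\le\mathbb 1$ and $\xi=S\tilde\xi$. Then $\xi_R\le r$. Since $SrS\le r$, we have $\|r^{-1/2}Sr^{1/2}\|_\infty\le1$, so (18) also holds for $S\xi_u$. Hence $\xi$ is $C\lambda_\gamma$-feasible. By Cauchy–Schwarz,
$$|\langle\psi,(\mathbb 1-S)\tilde\xi\rangle|\le\operatorname{Tr}(\mathbb 1-S)r'\le\operatorname{Tr}(\mathbb 1-S^2)r'=\operatorname{Tr}(r'-r)\le Ch .$$
With (14), this proves the bound on the overlap.

Finally, any matrix $\phi$ satisfies $\|r^{-1/4}\phi\|_4^2\le\|r^{-1/2}\phi\|_\infty\|\phi\|_2$. Apply this to $\phi=S\xi_u$, use (16)–(18), and sum the 4-norms over $u$. ∎

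## 4 Asymptotic expansion

**Theorem 2.** *Let $\rho_{AR}$ be a finite-dimensional state with $V(A|R)_\rho>0$, and fix $\varepsilon\in(0,1)$. Then*
$$-H_{\min}^{\varepsilon,P}(A|\dot R)_{\rho^{\otimes n}}=-nH(A|R)_\rho+\sqrt n\,G^{-1}\big(\sqrt{1-\varepsilon^2}\big)-\tfrac\chi2\log n+O(1),$$
*where $\chi=0$ if $[\rho_{AR},\mathbb 1_A\otimes\rho_R]=0$ and $\chi=1$ otherwise.*

The remaining ingredient is a Berry–Esseen theorem for the fidelity.

**Proposition 1.** *If $V>0$, then $F(\omega,r)=G(s)+O(h)$, uniformly for bounded $s$.*

*Proof.* The diffuse case is proved in the Appendix. For sharp states $F(\omega,r)=\operatorname{Tr}\omega$, and all operators in (13) commute, so we may treat them as random variables.

The event $Y^{(n)}+nD\le\gamma$ implies $\ell\le\gamma$. If this event fails while $\ell=\gamma-u\le\gamma$, then $N>u-1$. By (12), these exceptions have total probability $O(h)$. The Berry–Esseen theorem for $Y^{(n)}$ now gives $\operatorname{Tr}\omega=\Phi_V(s)+O(h)$. ∎

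*Proof of Theorem 2.* Let $s^\star=G^{-1}(\sqrt{1-\varepsilon^2})$ and $\gamma_\pm=\lfloor nD+s^\star\sqrt n\rfloor\pm k$ for a fixed integer $k\ge2$. By (5), the corresponding values of $s$ satisfy $\pm(G(s_\pm)-G(s^\star))\ge ckh$. For $k$ large enough, Theorem 1 and Proposition 1 yield
$$f(\lambda_{\gamma_-})<\sqrt{1-\varepsilon^2}\le f(C\lambda_{\gamma_+})$$
for all large $n$. Since $f$ is nondecreasing and $\log\lambda_\gamma=\gamma-\frac\chi2\log n$, the claim follows from (8). ∎

**Remark 1** (Special cases).

- For pure states, $Y=-\log\rho_R-H(R)_\rho$ and $v=0$, so $G=\Phi_V$. The condition $V>0$ forces $\chi=1$. This recovers (1) and shows that the qubit lower bound of [1] is tight.
- For trivial $R$, we have $G=\sqrt{\Phi_V}$ and $\chi=0$. The second-order coefficient is $\sqrt V\Phi^{-1}(1-\varepsilon^2)$, as for global smoothing.
- For classical states, $\beta=0$, $\chi=0$, and $G(s)=\int\sqrt{\Phi_v(s-y)}\,d\Phi_{V_c}(y)$. This is the mixture found for privacy amplification in [6].

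**Remark 2** (Zero variance). The excluded case is elementary. If $V=0$, then $\rho_R^{\,t}\rho_{AR}^{1/2}=e^{-tD}\rho_{AR}^{1/2+t}$ for all real $t$. Hence $\|r^{1/2}\psi\|_1=e^{-nD/2}$ and $\|r^{-1/2}\psi\|_\infty=e^{nD/2}$, which give $f(\lambda)=\min\{1,\sqrt{\lambda e^{-nD}}\}$. The left side of (2) then equals $nD+\log(1-\varepsilon^2)$.

## 5 Application to quantum state merging

In state merging [15], Alice and Bob hold the parts $A$ and $B$ of a pure state $\rho_{ABR}$. They also share a maximally entangled state on $A_0B_0$ of Schmidt rank $d_0$. Using local operations and classical communication from Alice to Bob, they must transfer $A$ to Bob and retain a maximally entangled state on $A_1B_1$ of rank $d_1$. The overall output, including $R$, must have fidelity at least $\sqrt{1-\varepsilon^2}$ with this target.

As in [1, 2, 8], $E^\star(\rho_{AB},\varepsilon)$ is the infimum of $\log(d_0/d_1)$. There is no separate limit on $d_0$, on $d_1$, or on the communication.

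**Theorem 3.** *Let $\rho_{ABR}$ be a finite-dimensional pure state with $V(A|R)_\rho>0$, and fix $\varepsilon\in(0,1)$. With $G$ and $\chi$ determined by $\rho_{AR}$,*
$$E^\star(\rho_{AB}^{\otimes n},\varepsilon)=nH(A|B)_\rho+\sqrt n\,G^{-1}\big(\sqrt{1-\varepsilon^2}\big)-\tfrac\chi2\log n+O(1).$$

The lower bound will come from [2, Theorem 6], which states in particular that
$$E^\star(\rho_{AB},\varepsilon)\ge-H_{\min}^{\varepsilon,P}(A|\dot R)_\rho.\tag{19}$$
The achievability bound in that theorem pays a multiple of $\log(1/\delta)$ for a slack $\delta$ in the error, which would obscure the third-order term. We use the following bound instead. Purifications differ only by an isometry on Bob's side, so we may take the input to be $\psi$.

**Proposition 2.** *Let $\lambda>0$ be rational, let $\xi$ be $\lambda$-feasible, and let $\psi=\psi'+\psi''$. Suppose that $\eta>0$ bounds each of*
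$$\sqrt\lambda\,\|r^{1/2}\psi''\|_1,\qquad\lambda^{-1}\|r^{-1/4}\psi'\|_4^4,\qquad\lambda^{-1}\|r^{-1/4}\xi\|_4^4,\qquad\operatorname{Tr}(\psi'_R-2r)_+ .$$
*Then some merging protocol of cost $\log\lambda$ has fidelity at least $\operatorname{Re}\langle\psi,\xi\rangle-5\eta$.*

*Proof.* Take integers $d_0=\lambda d_1$ with $d_1$ large. Let $K:A^nA_0\to A_1$ have independent, centered, circular complex Gaussian entries of variance $1/d_1$, so that $\mathbb EK^*K=\mathbb 1$. For a vector $\phi$, let $\phi_K$ be the result of adjoining the maximally entangled state on $A_0B_0$ and applying $K$. View $\phi_K$ as a matrix with rows indexed by $A_1R^n$. The marginal of the target on these systems is $\pi=r/d_1$.

By Uhlmann's theorem, given $K$, Bob can achieve overlap $\|\pi^{1/2}\psi_K\|_1$ with the target. By Carathéodory's theorem, the Gaussian law can be replaced by a finitely supported one with the same expectations of $K^*K$ and of this overlap. This defines an instrument for Alice. By Jensen's inequality, the resulting protocol has fidelity at least
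$$\mathbb E\|\pi^{1/2}\psi_K\|_1\ge\mathbb E\|\pi^{1/2}\psi'_K\|_1-\mathbb E\|\pi^{1/2}\psi''_K\|_1 .$$

If $\phi$ has rank one, then $\phi_K$ has rank at most $d_0$, so $\mathbb E\|\phi_K\|_1\le\sqrt{d_0}\|\phi\|_2$. Applied to the singular value decomposition of $r^{1/2}\psi''$, this bounds the last term by $\eta$. Hölder's inequality also gives $|\langle\psi'',\xi\rangle|\le\eta$.

For the first term, define
$$T=\int_0^\infty e^{-tr}\xi\xi^*e^{-tr}dt,\qquad X=\lambda^{-1}KTK^*-\operatorname{Tr}_AT .$$
Then $rT+Tr=\xi\xi^*$ and $\mathbb EX=0$. Feasibility gives $0\le T\le\lambda/2$ and $\operatorname{Tr}_AT\le\frac12$, so $X\ge-\frac12$. The marginal of $\xi_K$ on $A_1R^n$ is
$$d_0^{-1}K\xi\xi^*K^*=\xi_R/d_1+X\pi+\pi X\le(\mathbb 1+X)\pi(\mathbb 1+X).$$
Thus $(\mathbb 1+X)^{-1}\xi_K$ has marginal at most $\pi$. Using Uhlmann's theorem and $(\mathbb 1+X)^{-1}=\mathbb 1-X+X(\mathbb 1+X)^{-1}X$, we obtain
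$$\|\pi^{1/2}\psi'_K\|_1\ge\operatorname{Re}\langle\psi'_K,(\mathbb 1-X)\xi_K\rangle-\|X\psi'_K\|_2^2-\|X\xi_K\|_2^2.\tag{20}$$

In Wick's formula, the centering of $X$ removes pairings within one factor $X$. One pairing remains for $K^*XK$ and three remain for $K^*X^2K$, giving
$$\mathbb EK^*XK=\frac T\lambda,\qquad\mathbb EK^*X^2K=\frac{T^2}{\lambda^2}+\frac{\operatorname{Tr}_AT^2}\lambda+\frac{\big((T^{\mathsf T_A})^2\big)^{\mathsf T_A}}{\lambda^2d_1^2}.$$
Here $\mathsf T_A$ is the partial transpose. The last term tends to zero as $d_1\to\infty$.

Let $\phi\in\{\psi',\xi\}$. In an eigenbasis of $\mathbb 1_{A^n}\otimes r$ we have $T_{xy}=(\xi\xi^*)_{xy}/(r_x+r_y)$. The bound $r_x+r_y\ge2\sqrt{r_xr_y}$ and Cauchy–Schwarz give
$$\langle\phi,T\phi\rangle\le\tfrac12\|r^{-1/4}\phi\|_4^2\,\|r^{-1/4}\xi\|_4^2\le\lambda\eta/2 .$$
Hence $|\langle\psi',T\xi\rangle|\le\lambda\eta/2$ and $\|T\phi\|_2^2\le\lambda^2\eta/4$. Furthermore $\operatorname{Tr}rT^2=\frac12\langle\xi,T\xi\rangle$ and $\operatorname{Tr}_AT^2\le\lambda/4$, so
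$$\operatorname{Tr}[\phi_R\operatorname{Tr}_AT^2]\le2\operatorname{Tr}rT^2+\lambda\eta/4\le3\lambda\eta/4 .$$
Therefore $\mathbb E\|X\phi_K\|_2^2\le\eta+o(1)$ as $d_1\to\infty$. Averaging (20) and collecting terms, the total loss is at most $\frac92\eta+o(1)$. ∎

*Proof of Theorem 3.* The lower bound follows from (19), Theorem 2, and $H(A|B)_\rho=-H(A|R)_\rho$.

For the upper bound, take the $C\lambda_\gamma$-feasible $\xi$ of Theorem 1 and a rational $\lambda\in[C\lambda_\gamma,2C\lambda_\gamma]$. Put
$$\phi_k=\sum_jQ_{j-k}\psi P_j,\qquad\psi'=\sum_{k\le\gamma}\phi_k,\qquad\psi''=\psi-\psi' .$$
The summands of $\phi_k$ have mutually orthogonal ranges and mutually orthogonal supports. Lemma 3 gives
$$\|r^{1/2}\phi_k\|_1\le Ce^{-k/2}h^{1-\chi/2},\qquad\|r^{-1/4}\phi_k\|_4^4\le Ce^kh^{1+\chi}.$$
Summing geometric series, and using Theorem 1 for $\xi$, the first three quantities in Proposition 2 are $O(h)$.

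For the fourth, observe that $\sum_{\ell\le\gamma}\psi_\ell-\psi'$ is the sum of the orthogonal vectors $\bar Q_{j-\ell}Q_{j-k}\psi P_j$ with $\ell\le\gamma<k$. On each of them $N\ge\gamma-\ell$. By (12), this difference has squared norm at most
$$\sum_{u\ge0}\operatorname{Tr}\omega_{\gamma-u}\{N\ge u\}\le Ch .$$
Since $(\phi+\phi')_R\le2\phi_R+2\phi'_R$ and $\omega\le r$, it follows that $\operatorname{Tr}(\psi'_R-2r)_+\le Ch$.

Propositions 1 and 2 now give a protocol of cost $\gamma-\frac\chi2\log n+O(1)$ and fidelity at least $G(s)-Ch$. Choose $\gamma=\gamma_+$ as in the proof of Theorem 2, with a sufficiently large constant offset. ∎

## Appendix

Here we prove Proposition 1 for diffuse states. A perturbation of trace norm $h$ can change a fidelity by order $\sqrt h$, which is too much for our purpose. We first give conditions under which the change is only $O(h)$.

**Lemma 6.** *Let $a,b,b'$ be positive operators of trace at most $C$, and let $\theta>0$. Suppose that for each $\delta\in(0,\frac12)$ and all $0\le X\le\mathbb 1$, with $\eta=\operatorname{Tr}Xb+h^2$,*
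$$\operatorname{Tr}Xa\le C\eta^\theta,\qquad|\operatorname{Tr}X(b-b')|\le C_\delta\,h\,\eta^{1/2-\delta}.$$
*Then $F(a,b')=F(a,b)+O(h)$.*

*Proof.* By (3), it suffices to bound $\sum_y\sqrt{a_y}\,|\sqrt{b_y}-\sqrt{b'_y}|$ uniformly over finite POVMs. Let $S_0$ be the set of all outcomes. Put $j_0=\lceil\log(1/h)/(1+\theta)\rceil$, and for $1\le j\le j_0$ let
$$S_j=\{y:\max(b_y,b'_y)\le e^{-2j}a_y\}.$$
In this range $h^2\le Ce^{-2j(1+\theta)}$ and $b(S_j)\le Ce^{-2j}$. The first hypothesis gives $a(S_j)\le Ce^{-2j\theta}$, and hence $b(S_j)+h^2\le Ce^{-2j(1+\theta)}$.

On $S_j\setminus S_{j+1}$ the summand is at most $e^{j+1}|b_y-b'_y|$. Apply the second hypothesis separately to the outcomes of either sign of $b_y-b'_y$. The contribution of $S_j\setminus S_{j+1}$ is then at most $Ch\,e^{j-j(1+\theta)(1-2\delta)}$. For small $\delta$ these terms sum to $O(h)$. Finally, $S_{j_0}$ contributes at most $e^{-j_0}a(S_{j_0})\le Ch$. ∎

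Lemma 6 and Lemma 5(a),(c) give at once
$$F(\omega,r)=F(\Omega_n(s),r)+O(h).\tag{21}$$
We evaluate the right side in five steps.

**Step 1: the comparison space.** Let $\mathcal W_0\subset\mathcal W$ be the part belonging to diagrams with $\max_i|\mu_i-np_i|\le\sqrt n\log n$. The other diagrams have negligible weight under $r$. This follows from Pinsker's inequality and the estimate [17]
$$\operatorname{Tr}r\Sigma_\mu\le(n+1)^{d(d-1)/2}e^{-nD(\mu/n\|p)}.$$

For $X$ commuting with $\rho_R$, put $\tilde X=h(X^{(n)}-n\operatorname{Tr}\rho_RX)|_{\mathcal W_0}$. This operator commutes with $r$, and
$$\|\tilde X\|_\infty\le C\|X\|_\infty\log n,\qquad\|\tilde Xr^{1/2}\|_2\le C\|X\|_\infty.\tag{22}$$
The second bound is a variance computation for an i.i.d. sum. For the first, note that $\Sigma_\mu\mathcal W$ is a sum of irreducible modules of highest weight $\mu$ for the group of block-diagonal matrices, the blocks being the eigenspaces of $\rho_R$. Its weights are convex combinations of permutations of $\mu$ within blocks, so their entries lie within $\sqrt n\log n$ of $np_i$. Diagonalizing the Hermitian and anti-Hermitian parts of $X$ by block unitaries proves the bound.

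On $\mathcal F\otimes\mathcal W_0$, let $\mathsf P$ project onto $\sum_\alpha m_\alpha\le\log^2n$, and define
$$J_0=J\mathsf P,\qquad\varrho=\sum_mq^m|m\rangle\langle m|\otimes r|_{\mathcal W_0}=:\tau\otimes\nu,\qquad\mathsf Y=Y_q+\tilde Y_c,\qquad W(t)=e^{\mathrm it\mathsf Y-vt^2/2}.$$
Then $r^{1/2}J_0=J_0\varrho^{1/2}$ and $\operatorname{Tr}\varrho\le C$, while $\operatorname{Tr}\varrho(\mathbb 1-\mathsf P)$ is negligible.

**Step 2: an Edgeworth expansion.** We claim that for real $|t|\le\log n$, in operator norm,
$$J_0^*W_n(t)J_0=\mathsf P\Big(\mathbb 1+h\sum_{k=0}^3t^k\mathsf B_k\Big)W(t)\,\mathsf P+\tilde O(h^2).\tag{23}$$
Each $\mathsf B_k$ is a finite sum of terms $\mathsf p\otimes\mathbb 1$ and $\mathsf p\otimes\tilde X$, where the polynomials $\mathsf p$ in $a,a^*$ and the matrices $X$ do not depend on $n$.

Multiply the $(m',m)$ block of $J^*W_n(t)J$ by $z'^{m'}z^m/\sqrt{m'!\,m!}$ and sum over $m,m'$. By (6), and because $\bar r=r$ on $\mathcal W$, this generating function is the compression to $\mathcal W_0$ of
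$$\big(x\,\rho_R^{-\mathrm ith}e^{-\mathrm ithD}\big)^{\otimes n},\qquad x=e^{hZ'}E(ht)\,e^{hZ},$$
where $Z=Z(z)$ and $Z'=Z(z')^{\mathsf T}$.

Near the identity, factor $x=x_-x_0x_+$ into block lower unipotent, block diagonal, and block upper unipotent matrices. Both $x_+^{\otimes n}$ and $(x_-^*)^{\otimes n}$ fix $\mathcal W$ pointwise, so we may replace $x$ by $x_0$. Write
$$x_0\,\rho_R^{-\mathrm ith}e^{-\mathrm ithD}=e^\Lambda e^{\mathrm ithY_c}.$$
The block-diagonal matrix $\Lambda$ is a holomorphic function of $(ht,hz,hz')$ with no constant or linear term. Thus $\Lambda=h^2\Lambda_2+h^3\Lambda_3+\cdots$, with $\Lambda_k$ homogeneous of degree $k$ in $(t,z,z')$.

Apply the Baker–Campbell–Hausdorff formula to the two factorizations of $x$. It shows that $2\Lambda_2$ is the block-diagonal part of
$$[Z',Z]+\mathrm it[Z',Y_1]+\mathrm it[Y_1,Z]-t^2(Y_2-Y_1^2)+\big[Z(z'+\mathrm it\bar\beta)^{\mathsf T},Z(z+\mathrm it\beta)\big].$$
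Since $\operatorname{Tr}\rho_R[Z(z')^{\mathsf T},Z(z)]=z'\cdot z$, we find
$$\operatorname{Tr}\rho_R\Lambda_2=z'\cdot z+\mathrm it(\beta\cdot z'+\bar\beta\cdot z)-\tfrac12t^2(|\beta|^2+v).$$
The exponential of this expression is exactly the generating function of the contraction $e^{\mathrm itY_q-vt^2/2}$. In particular, its modulus is at most $e^{(|z|^2+|z'|^2)/2}$.

On $\mathcal W_0$ we have $(e^\Lambda)^{\otimes n}=\exp(h^{-2}\operatorname{Tr}\rho_R\Lambda+h^{-1}\tilde\Lambda)$. So for $|t|,|z|,|z'|\le C\log n$, the bound (22) shows that our generating function equals
$$e^{\operatorname{Tr}\rho_R\Lambda_2}\Big(\mathbb 1+h\big(\operatorname{Tr}\rho_R\Lambda_3+\tilde\Lambda_2\big)+\tilde O(h^2)\Big)e^{\mathrm it\tilde Y_c}.$$

Multiplying a generating function by $z'_\alpha$ multiplies the operator by $a_\alpha^*$ on the left. Multiplying it by $z_\alpha$ multiplies the operator by $a_\alpha$ on the right, and $W(t)a_\alpha=(a_\alpha-\mathrm it\beta_\alpha)W(t)$. The explicit terms therefore have the form (23).

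For the remainder, use Cauchy's formula on the circles $|z_\alpha|^2=\max(m_\alpha,1)$ and $|z'_\alpha|^2=\max(m'_\alpha,1)$. Stirling's bound $\sqrt{k!}\,(e/k)^{k/2}\le Ck^{1/4}$ shows that each block retained by $\mathsf P$ has error $\tilde O(h^2)$. There are $\tilde O(1)$ such blocks, which proves (23).

We record some bounds on these operators. For every polynomial $\mathsf p$, the operators $\tau^{1/2}\mathsf p\,\tau^{-1/4}$ and $\tau^{-1/4}\mathsf p\,\tau^{1/2}$ are bounded. With (22), this shows that $\varrho^{1/2}\mathsf B_k$ and $\mathsf B_k\varrho^{1/2}$ have bounded Hilbert–Schmidt norm, and that $\|(\mathbb 1-\mathsf P)\varrho^{1/2}\mathsf B_k\|_2$ is negligible. The overlap formula for displaced thermal states gives
$$\|\tau^{1/4}e^{\mathrm itY_q}\tau^{1/4}\|_2^2=\exp\Big(-t^2\sum_\alpha|\beta_\alpha|^2\frac{1-\sqrt{q_\alpha}}{1+\sqrt{q_\alpha}}\Big).$$
Since $v+|\beta|^2>0$, Hölder's inequality on each tensor factor yields
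$$\|\varrho^{1/2}\mathsf B\,W(t)\varrho^{1/2}\|_1\le Ce^{-ct^2},\qquad\mathsf B\in\{\mathbb 1,\mathsf B_0,\dots,\mathsf B_3\}.\tag{24}$$

**Step 3: transferring the fidelity.** At $t=0$, equation (23) reads
$$\Gamma:=J_0^*J_0=\mathsf P+h\mathsf P\mathsf B_0\mathsf P+\tilde O(h^2)=\mathsf P+\tilde O(h).$$
So $U=J_0\Gamma^{-1/2}$ is a partial isometry with initial projector $\mathsf P$, and $\|U-J_0\|_\infty=\tilde O(h)$. It intertwines the self-adjoint operators (7), because $J_0$ does. Moreover,
$$\|(U-J_0)\varrho\|_1\le\|(\Gamma-\mathsf P)\varrho\|_1\le h\|\mathsf B_0\varrho\|_1+\tilde O(h^2)=O(h).$$

We have $r-U\varrho U^*=r(\mathbb 1-UU^*)\ge0$. By the dimension count in the proof of Lemma 2, its trace is at most the weight of the discarded part of the domain of $J$. That weight is negligible.

Write $\Omega_n(s)=r^{1/2}Tr^{1/2}$ with $0\le T\le\mathbb 1$, and put $b'=J_0^*\Omega_n(s)J_0=\varrho^{1/2}J_0^*TJ_0\,\varrho^{1/2}$. Then
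$$F(\Omega_n(s),r)=\|T^{1/2}r\|_1=\|T^{1/2}J_0\varrho\|_1+O(h)=F(b',\varrho)+O(h).\tag{25}$$

**Step 4: removing the correction.** Define
$$\Omega(x)=\varrho^{1/2}\Phi_v(x-\mathsf Y)\varrho^{1/2},\qquad\Xi_k(x)=\varrho^{1/2}\mathsf B_k\Phi_v(x-\mathsf Y)\varrho^{1/2},\qquad b=\Omega(s).$$
The transforms $\hat\Omega$ and $\hat\Xi_k$ are the operators in (24). Consider the remainder
$$\mathcal R=J_0^*\Omega_nJ_0-\Omega-h\sum_{k=0}^3\mathrm i^k\,\Xi_k^{(k)} .$$
By (11), (23), and $\hat\kappa(ht)=1+O(h^2t^2)$, we have $\|\hat{\mathcal R}(t)\|_1=\tilde O(h^2)$ for $|t|\le\log n$. By (24) and the proof of Lemma 5, $\|\hat{\mathcal R}(t)\|_1\le Ce^{-ct^2}$ for all $t$. Also $\hat{\mathcal R}$ is $O(\sqrt n)$-Lipschitz near zero, since $\mathsf m$ is supported in $[-Cn,Cn]$ and $\|\mathsf Y\varrho^{1/2}\|_2\le C$.

Insert these bounds into the inversion formula
$$\mathcal R(s)=\tfrac12\hat{\mathcal R}(0)+\frac1{2\pi\mathrm i}\int_0^\infty\frac{e^{\mathrm its}\hat{\mathcal R}(-t)-e^{-\mathrm its}\hat{\mathcal R}(t)}t\,dt,$$
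splitting the integral at $n^{-2}$ and $\log n$. We obtain, in trace norm,
$$b'=b+h\sum_{k=0}^3\mathrm i^k\,\Xi_k^{(k)}(s)+\tilde O(h^2).\tag{26}$$

We now check the hypotheses of Lemma 6 with $a=\varrho$. Let $0\le X\le\mathbb 1$ and $\eta=\operatorname{Tr}Xb+h^2$. For $x\le s$, Cauchy–Schwarz gives
$$|\operatorname{Tr}X\Xi_k(x)|\le C\|\Phi_v(x-\mathsf Y)\varrho^{1/2}X\|_2\le C\sqrt{\operatorname{Tr}X\Omega(x)}\le C\eta^{1/2}.$$
By (24) and Lemma 4, $|\operatorname{Tr}X\Xi_k^{(k)}(s)|\le C_\delta\eta^{1/2-\delta}$. Since $\eta\ge h^2$, the remainder in (26) is also at most $C_\delta h\eta^{1/2-\delta}$. This proves the second hypothesis.

For the first, Lemma 5(c), equation (26), and $\|U-J_0\|_\infty=\tilde O(h)$ give $\|U^*\omega U-b\|_1=\tilde O(h)$. Also $U^*rU=\mathsf P\varrho$ differs negligibly from $\varrho$. Applying Lemma 5(a) to $UXU^*$, we get
$$\operatorname{Tr}X\varrho\le C(\operatorname{Tr}Xb+h^{1/2})^\theta\le C\eta^{\theta/4}.$$
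Lemma 6 therefore yields
$$F(b',\varrho)=F(b,\varrho)+O(h).\tag{27}$$

**Step 5: the classical variable.** Since $\nu$ commutes with $\tilde Y_c$,
$$F(b,\varrho)=\|\Phi_v(s-\mathsf Y)^{1/2}(\tau\otimes\nu)\|_1=\operatorname{Tr}\nu\,g(s-\tilde Y_c).$$
By (7), $U$ intertwines $hY_c^{(n)}$ with $\tilde Y_c+hx_m$, where $|x_m|\le C\sum_\alpha m_\alpha$ has bounded mean under $\tau$. The function $g$ is bounded and Lipschitz by Lemma 1, and $\|r-U\varrho U^*\|_1$ is negligible. Hence
$$F(b,\varrho)=\operatorname{Tr}r\,g(s-hY_c^{(n)})+O(h).$$

Under $r$, the observable $hY_c^{(n)}$ is a normalized i.i.d. sum with mean zero and variance $V_c$. It vanishes identically if $V_c=0$. As $g$ is bounded and monotone, the Berry–Esseen theorem shows that the last trace is $G(s)+O(h)$. Together with (21), (25), and (27), this proves Proposition 1. ∎
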